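# Landscape-Optimal Algorithms for Stochastic Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction solves stochastic multi-level compositional problems with $O(1/\epsilon^3)$ samples. Fewer suffice under convexity or the Polyak-Łojasiewicz (PL) condition, provided that the algorithm is told which case it faces. We show that these rates are values of a single integral. Let the profile $\Gamma_F(z)$ measure how far $\inf F+z$ is from being a critical value of the objective $F$. We give one algorithm, with no knowledge of the landscape, that descends to an $\epsilon$-stationary point with constant probability using
$$O\Big(\frac1{\epsilon^2}+\int\frac{dz}{(\epsilon+\Gamma_F(z))^3}\Big)$$
samples. The bound is dimension-free and has no logarithmic factor, and we prove a matching lower bound for every possible profile. In particular, $O(1/\epsilon^2)$ samples suffice for every analytic or definable objective with a bounded sublevel set, however non-convex. We also determine the complexity under the $\mu$-PL condition, which is $\Theta\big(1/(\mu\epsilon)+1/(\mu^{3/2}\epsilon^{1/2})\big)$. To our knowledge, the characterization is new even for one level.

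## 1 Introduction

We study the problem
$$\min_{\mathbf w\in\mathbb R^d}F(\mathbf w)=f_K\circ\cdots\circ f_1(\mathbf w).\tag{1}$$
Each level $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, with $d_0=d$ and $d_K=1$, is known only through unbiased samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. Such objectives arise in risk-averse optimization, robust learning and meta-learning. The case $K=1$ is ordinary stochastic optimization.

Jiang et al. (2022) gave three guarantees for their SMVR method. It finds an $\epsilon$-stationary point with $\widetilde O(1/\epsilon^3)$ samples, which nearly matches the lower bound of Arjevani et al. (2023). Its stage-wise version finds an $\epsilon$-optimal point with $O(1/\epsilon^2)$ samples if $F$ is convex, and with $O(1/(\mu\epsilon))$ samples if $F$ is $\mu$-PL and $\epsilon\le\mu$. Each guarantee needs its own schedule.

These cases leave a wide gap. One saddle point already rules out both convexity and the PL condition, and then only the worst-case rate remains. This raises the following question.

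> *How does the sample complexity of (1) depend on the landscape of $F$, and can one algorithm attain it without being told the landscape?*

Put $F_*=\inf F$. For an initial point $\mathbf w_1$, put $\Delta=F(\mathbf w_1)-F_*$ and $\Omega=\{\mathbf w:F(\mathbf w)\le F(\mathbf w_1)+1\}$. Our answer uses the **profile** of $F$ and its integral:
$$\Gamma_F(z)=\inf_{\mathbf w\in\Omega}\big\{\|\nabla F(\mathbf w)\|+|F(\mathbf w)-F_*-z|\big\},\qquad
\mathcal I_F(\epsilon)=\frac1{\epsilon^2}+\int_0^\Delta\frac{dz}{(\epsilon+\Gamma_F(z))^3}.\tag{2}$$

Our results, compared with earlier ones in Table 1, are as follows.

1. One algorithm needs only $O(\mathcal I_F(\epsilon))$ samples on every instance. It is given neither $\epsilon$ nor the profile.
2. For every profile, this bound is optimal up to a constant, even among algorithms that know the profile.
3. If $\Omega$ is bounded, the complexity is $O(1/\epsilon^2)$ for analytic or definable $F$, and $O(1/\epsilon^{2+d/p})$ for $F\in C^p$. The first rate is the order of the cost of estimating one gradient.
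4. Under the PL condition we obtain the optimal dependence on both $\mu$ and $\epsilon$, without knowing $\mu$. The rate $O(1/(\mu\epsilon))$ is impossible when $\epsilon\gg\mu$.

**Table 1.** Sample complexities for problem (1). Earlier bounds hold in expectation, and ours hold with constant probability.

| Method | Objective | Target | Complexity |
|---|---|---|---|
| Nested-SPIDER (Zhang & Xiao, 2021) | any | stationary | $O(\epsilon^{-3})$ |
| SMVR (Jiang et al., 2022) | any | stationary | $\widetilde O(\epsilon^{-3})$ |
| Stage-wise SMVR | known to be convex | optimal | $O(\epsilon^{-2})$ |
| Stage-wise SMVR | PL, known $\mu\ge\epsilon$ | optimal | $O(\mu^{-1}\epsilon^{-1})$ |
| **This work** | any given profile | stationary | $\Theta(\mathcal I_F(\epsilon))$ |
| **This work** | analytic or definable, bounded $\Omega$ | stationary | $O(\epsilon^{-2})$ |
| **This work** | convex, bounded $\Omega$ | optimal | $O(\epsilon^{-2})$ |
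| **This work** | PL, unknown $\mu$ | optimal | $\Theta(\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2})$ |

## 2 Related Work

### 2.1 Compositional Optimization

Wang et al. (2017) analyzed two levels, and Yang et al. (2019) analyzed any number of levels with an exponent that grows with $K$. Zhang and Xiao (2021) reached $O(1/\epsilon^3)$ by combining normalized steps with nested SARAH/SPIDER estimators (Nguyen et al., 2017; Fang et al., 2018). Our inner routine is a variant of theirs. Jiang et al. (2022) removed the large batches and treated convex and PL objectives. Jiang et al. (2026) obtained $O(1/\epsilon^4)$ without mean-squared smoothness.

### 2.2 Landscape Conditions

For one level, Li et al. (2021) analyzed variance reduction under the PL condition, and Horváth et al. (2022) adapted to an unknown $\mu$. The closest upper bound is due to Fatkhullin et al. (2022). They reach an $\epsilon$-optimal point with $O(\epsilon^{-2/\alpha})$ samples under a known global inequality $\|\nabla F\|^\alpha\gtrsim F-F_*$ with $\alpha\in[1,2]$. Masiha et al. (2024) showed that this exponent is optimal. Such inequalities exclude all suboptimal critical points.

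Lower bounds under the PL condition are known for exact gradients (Yue et al., 2023), for finite sums (Bai et al., 2024; Peng et al., 2026), and for noise without mean-squared smoothness (Masiha et al., 2026).

Bounding a gradient trajectory through the smallest slope on each level set is a classical idea (Kurdyka, 1998; Bolte et al., 2010). Josz (2023) used length bounds to improve the rate of exact gradient descent on definable functions. The integral in (2) measures the near-critical values studied by Yomdin (1983).

### 2.3 Related Techniques

Renegar and Grimmer (2022) pass points between copies of a convex method that run at different accuracies. Blanchet et al. (2019) analyze an accuracy parameter as a random walk. Our outer loop draws on both ideas.

Our lower bound hides a path inside a tube, as in Vavasis (1993) and Hubáček and Yogev (2017). It reveals the path through the Bernoulli mechanism of Arjevani et al. (2023).

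## 3 The Proposed Method

### 3.1 Notations and Assumptions

Jacobians are $d_{i-1}\times d_i$ matrices. They carry the operator norm in Assumption 1 and the Frobenius norm in Assumptions 2 and 3.

One *sample* is a fresh, independent $\xi$ for one level. It returns values and Jacobians at no more than two points, which are chosen before $\xi$ is drawn. Samples are never reused, so our bounds also count evaluations.

We work under the assumptions of Jiang et al. (2022).

**Assumption 1.** Each $f_i$ is $L_f$-Lipschitz and each $\nabla f_i$ is $L_J$-Lipschitz.

**Assumption 2.** The samples $f_i(\mathbf x;\xi)$ and $\nabla f_i(\mathbf x;\xi)$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_J^2$.

**Assumption 3.** For all $\mathbf x,\mathbf y$,
$$\mathbb E\|f_i(\mathbf x;\xi)-f_i(\mathbf y;\xi)\|^2\le\mathcal L_f^2\|\mathbf x-\mathbf y\|^2,\qquad
\mathbb E\|\nabla f_i(\mathbf x;\xi)-\nabla f_i(\mathbf y;\xi)\|^2\le\mathcal L_J^2\|\mathbf x-\mathbf y\|^2 .$$

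**Assumption 4.** $\Delta\le\Delta_F$.

The letters $C$ and $c$ denote positive numbers that depend only on $K$ and these seven positive constants. They may change from line to line. By the chain rule, $F$ is $L_f^K$-Lipschitz and $L_F$-smooth with $L_F\le C$.

**Definition 1.** A point $\mathbf w$ is an *$\epsilon$-solution* if $\|\nabla F(\mathbf w)\|\le\epsilon$ and $F(\mathbf w)\le F(\mathbf w_1)+\epsilon$. It is *$\epsilon$-optimal* if $F(\mathbf w)-F_*\le\epsilon$.

The second requirement on an $\epsilon$-solution excludes stationary points far above the starting level, about which the profile says nothing. Our upper and lower bounds both use it.

The profile is 1-Lipschitz. It also satisfies $\Gamma_F(0)=0$, because $\|\nabla F\|^2\le2L_F(F-F_*)$.

### 3.2 The Challenge

A heuristic explains the integral. Tracking the gradient to accuracy $s$ along a path of unit length costs about $1/s^2$ samples. If the slope is $s$, this path lowers $F$ by $s$. Each unit of decrease therefore costs $1/s^3$.

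The difficulty is that the right accuracy is unknown and does not change monotonically. An algorithm must refine it near a saddle and coarsen it afterwards. A mistake at a coarse accuracy can then lift the iterate above a flat region that was expensive to cross. Making all such mistakes unlikely by a union bound would cost extra factors.

We allow mistakes and keep one checkpoint for each accuracy. A point produced at another accuracy is used only if it appears better than this checkpoint. As a result, progress at one accuracy depends only on errors at that accuracy and the next finer one.

### 3.3 Scale-Walk Variance Reduction

A *forward pass of size $n$* at $\mathbf w$ sets $\mathbf u^0=\mathbf w$. For $i=1,\dots,K$, it then lets $\mathbf u^i$ and $\mathbf v^i$ be the averages of $f_i(\mathbf u^{i-1};\xi)$ and $\nabla f_i(\mathbf u^{i-1};\xi)$ over $n$ samples. The number $\mathbf u^K$ estimates $F(\mathbf w)$.

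**Algorithm 1: Descend$(\mathbf w,n,s)$**

1. Obtain $(\mathbf u_0^i,\mathbf v_0^i)$ from a forward pass of size $n$ at $\mathbf w$.
2. For $t=0,\dots,n-1$:
   - Put $\mathbf v_t=\mathbf v_t^1\cdots\mathbf v_t^K$. If $\|\mathbf v_t\|\le s$, return $\mathbf u_t^0$ with the label *flat*.
   - Set $\mathbf u_{t+1}^0=\mathbf u_t^0-\mathbf v_t/(n\|\mathbf v_t\|)$.
   - For $i=1,\dots,K$, draw one sample $\xi$ and set
$$\mathbf u_{t+1}^i=\mathbf u_t^i+f_i(\mathbf u_{t+1}^{i-1};\xi)-f_i(\mathbf u_t^{i-1};\xi),\qquad
\mathbf v_{t+1}^i=\mathbf v_t^i+\nabla f_i(\mathbf u_{t+1}^{i-1};\xi)-\nabla f_i(\mathbf u_t^{i-1};\xi).$$
3. Return $\mathbf u_n^0$ with the label *steep*.

The outer loop walks over scales $k\ge0$. Scale $k$ has accuracy $s_k=2^{-k}$ and size $n_k=4^kn_0$.

**Algorithm 2: Scale-Walk Variance Reduction (SWVR)**

*Input:* a point $\mathbf w_1$, a budget $N$ and an integer $n_0\ge1$.

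1. Set $k=0$. Set the candidate $\mathbf y$ and all checkpoints $\mathbf x_0,\mathbf x_1,\dots$ to $\mathbf w_1$.
2. While the remaining budget is at least $4Kn_k$, deduct $4Kn_k$ and run one *stage*:
   - Estimate $F(\mathbf y)$ and $F(\mathbf x_k)$ by forward passes of size $n_k$. Let $\mathbf w$ be the point with the smaller estimate.
   - Run Descend$(\mathbf w,n_k,s_k)$, and store its output in both $\mathbf y$ and $\mathbf x_k$.
   - If the label is flat, replace $k$ by $k+1$. Otherwise replace $k$ by $\max\{k-1,0\}$.
3. Choose a flat stage at random, giving weight $4^k$ to each one at scale $k$, and return its output $\hat{\mathbf w}$. If there is none, return $\mathbf w_1$.

The method uses at most $N$ samples and does not project the Jacobian estimators. All proofs are in the appendix.

**Lemma 1.** *Consider a stage at scale $k$ with candidate $\mathbf y$, checkpoint $\mathbf x_k$ and output $\mathbf y'$. There is a random variable $X\ge0$, with $\mathbb E[X^2\mid\text{earlier stages}]\le Cs_k^2/n_0$, such that*
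$$F(\mathbf y')\le\min\{F(\mathbf y),F(\mathbf x_k)\}-s_k\mathbf 1[\text{steep}]+X .$$
*If the stage is flat, then also $\|\nabla F(\mathbf y')\|\le s_k+X$.*

**Theorem 1.** *For every $N$, $n_0$ and $\epsilon\in(0,1]$,*
$$\mathbb P(\hat{\mathbf w}\text{ is not an }\epsilon\text{-solution})\le C\Big(\frac1{\sqrt{n_0}}+\frac{n_0\,\mathcal I_F(\epsilon)}N\Big).$$
*Hence, if $n_0$ is a large enough constant, every budget $N\ge C\,\mathcal I_F(\epsilon)$ gives an $\epsilon$-solution with probability at least $9/10$.*

We fix such an $n_0$ from now on. If the constants in the assumptions are unknown, $n_0$ can instead grow arbitrarily slowly with $N$.

**Remark:** We always have $\mathcal I_F(\epsilon)\le\epsilon^{-2}+\Delta\epsilon^{-3}$, which is the worst-case rate. By dominated convergence, $\epsilon^3\mathcal I_F(\epsilon)$ tends to the Lebesgue measure of $\{z\in[0,\Delta]:\Gamma_F(z)=0\}$. For bounded $\Omega$, this is the measure of the critical values below $F(\mathbf w_1)$. The complexity is therefore $o(1/\epsilon^3)$ whenever the conclusion of Sard's theorem holds for $F$.

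### 3.4 Faster Convergence on Structured Landscapes

Every result in this section concerns the same algorithm with the same inputs.

**Theorem 2.** *Suppose that $\Omega$ is bounded.*

*(a) If $F$ is real-analytic or definable in an o-minimal structure, then it has a finite number $m$ of critical values on $\Omega$, and $\mathcal I_F(\epsilon)\le(m+1)/\epsilon^2+O(1)$.*

*(b) If $F$ is of class $C^p$ for an integer $p\ge2$, then $\mathcal I_F(\epsilon)=O(\epsilon^{-2-d/p})$.*

*The constants in $O(\cdot)$ depend on $F$ and $\Omega$, and in (b) on $p$.*

**Remark:** Definable functions include all finite expressions in arithmetic operations, roots, $\exp$ and $\log$. They therefore cover smooth models of this kind trained on finite data sets. Part (a) allows degenerate saddles and non-isolated minimizers, and its leading term does not involve a Łojasiewicz exponent.

**Remark:** For bounded $\Omega$, it is enough that Assumptions 1–3 hold on every ball, provided that suitable radii are known. Precompose each level with a smooth radial cutoff that has bounded range and is the identity on a large ball. The assumptions then hold globally, while $\Omega$ and $F|_\Omega$ are unchanged.

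We impose the PL condition only on $\Omega$, because under Assumption 1 a globally PL function is constant. Indeed, a bounded gradient and the PL inequality give $\sup F<\infty$. Smoothness then gives
$$2\mu(F-F_*)\le\|\nabla F\|^2\le2L_F(\sup F-F),$$
and letting $F$ approach its supremum shows that $\sup F=F_*$.

**Theorem 3.** *Let $\epsilon,\mu\in(0,1]$. Each of the following holds with probability at least $9/10$.*

*(a) If $2\mu(F-F_*)\le\|\nabla F\|^2$ on $\Omega$, then $\hat{\mathbf w}$ is $\epsilon$-optimal provided that*
$$N\ge C\Big(\frac1{\mu\epsilon}+\frac1{\mu^{3/2}\epsilon^{1/2}}\Big).$$

*(b) If $F$ is convex and $\Omega$ has diameter at most $D$, where $D\ge1$, then $\hat{\mathbf w}$ is $\epsilon$-optimal provided that $N\ge CD^3/\epsilon^2$.*

**Remark:** For known $\mu$, both terms in (a) appear inside the proof of Jiang et al. (2022), who absorb the second by assuming $\mu\ge\epsilon$. Theorem 5 shows that it cannot be removed.

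## 4 Matching Lower Bounds

The lower bounds hold for all randomized algorithms, for every $K$, and for all positive values of the seven constants. The dimension may depend on the accuracy.

**Theorem 4.** *There is $c>0$ with the following property. Let $\Gamma:[0,\Delta_F]\to[0,\infty)$ be any 1-Lipschitz function with $\Gamma(0)=0$, and let $\epsilon\le c$. Suppose that an algorithm uses at most*
$$c\Big(\frac1{\epsilon^2}+\int_0^{\Delta_F}\frac{dz}{(\epsilon+\Gamma(z))^3}\Big)$$
*samples. Then there is an instance satisfying Assumptions 1–4, with $\Gamma_F\ge c\,\Gamma$ on $[0,\Delta]$, on which it finds an $\epsilon$-solution with probability at most $1/4$.*

**Remark:** On the same class, Theorem 1 gives an upper bound of the same order. The integral is therefore the minimax complexity of each such class, and adapting to an unknown profile costs only a constant factor. For example, a profile proportional to $z^\alpha$ with $\alpha\ge1$ has complexity $\Theta(\epsilon^{-3+1/\alpha})$, so every exponent between 2 and 3 occurs.

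**Theorem 5.** *There is $c>0$ with the following property. Let $\mu,\epsilon\le c$, and suppose that an algorithm uses at most $c\,(\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2})$ samples. Then there is an instance satisfying Assumptions 1–4, and the $\mu$-PL condition on $\Omega$, on which it finds an $\epsilon$-optimal point with probability at most $3/5$.*

Both theorems rest on a construction with a prescribed slope at every height. The slope condition must hold throughout $\Omega$, including points away from the intended descent path. We enforce it by surrounding the path with steep walls that reveal nothing about its next turn.

**Lemma 2.** *There is $c_0\in(0,1]$, depending only on $K$ and the seven constants, with the following property. Let $0<\gamma\le h\le\min\{1,\Delta_F/4\}$. Let $S:\mathbb R\to[\gamma,\infty)$ be 1-Lipschitz, with $S=\gamma$ on $(-\infty,0]$. Then there is a family of instances satisfying Assumptions 1–4, with $F_*=0$, such that:*

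*(i) $\|\nabla F\|\ge c_0S(F)$ wherever $\gamma/2\le F\le\Delta_F+1$, and $\|\nabla F\|\ge c_0\sqrt{\gamma F}$ wherever $F\le\gamma/2$.*

*(ii) For every algorithm using at most $c_0\int_{3h}^{\Delta_F}S(z)^{-3}dz$ samples, there is a member on which its output satisfies $F(\hat{\mathbf w})>h$ with probability at least $3/4$.*

## 5 Conclusion

The integral (2) gives the optimal sample complexity of multi-level optimization for every profile, and one algorithm attains it. The non-convex, convex and PL rates are special cases. On analytic and definable problems with bounded sublevel sets, the exponent drops from 3 to 2.

The optimality is relative to the profile, so finer information about $F$ may still help. Our constants can grow exponentially with $K$, as those of SMVR do. Unlike SMVR, each of our stages begins by averaging many samples at a fixed point.

## Appendix A. Proof of Lemma 1

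Condition on everything before the call to Descend, and write $n=n_k$ and $s=s_k$. If the routine returns early, keep all its variables fixed until $t=n$.

We have $\|\mathbf u_{t+1}^0-\mathbf u_t^0\|\le1/n$. Assumption 3 and induction on $i$ give
$$\mathbb E\|\mathbf u_{t+1}^i-\mathbf u_t^i\|^2\le\mathcal L_f^{2i}/n^2 .$$
Define the errors
$$\mathbf e_t^i=\mathbf u_t^i-f_i(\mathbf u_t^{i-1}),\qquad \mathbf E_t^i=\mathbf v_t^i-\nabla f_i(\mathbf u_t^{i-1}).$$
Both query points of level $i$ are fixed before its sample is drawn, so both errors are martingales in $t$. Their initial second moments are at most $C/n$ by Assumption 2. Their increments have second moments at most $C/n^2$ by Assumption 3. Doob's inequality gives
$$\mathbb ER^2\le C/n,\qquad\text{where }R=\max_{t\le n}\sum_{i=1}^K\big(\|\mathbf e_t^i\|+\|\mathbf E_t^i\|\big).$$

Since each level is Lipschitz, induction on $i$ gives
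$$\|\mathbf u_t^i-f_i\circ\cdots\circ f_1(\mathbf u_t^0)\|\le CR.\tag{3}$$

Suppose first that $R\le1$. Each $\mathbf v_t^i$ then has operator norm at most $L_f+1$. By (3), it is within $CR$ of the corresponding factor of $\nabla F(\mathbf u_t^0)$. Replacing the factors one at a time gives $\|\mathbf v_t-\nabla F(\mathbf u_t^0)\|\le CR$. A step is taken only if $\|\mathbf v_t\|>s$, so each step satisfies
$$F(\mathbf u_{t+1}^0)\le F(\mathbf u_t^0)-\frac{s-CR}n+\frac{L_F}{2n^2}.$$
Put $X'=C(R+1/n)$. Summing over the steps, and using the stopping rule, we obtain
$$F(\mathbf y')\le F(\mathbf w)-s\mathbf 1[\text{steep}]+X',\qquad \|\nabla F(\mathbf y')\|\le s+X'\ \text{ if flat}.$$

If $R>1$, both inequalities still hold once the constant in $X'$ is at least $1+L_f^K$. This is because $F$ is $L_f^K$-Lipschitz, $\|\mathbf y'-\mathbf w\|\le1$ and $s\le1$.

Finally, let $X''$ be the sum of the absolute errors of the two value estimates in the stage. The argument for (3) at $t=0$ shows that $X''$ has conditional second moment at most $C/n$. The choice of $\mathbf w$ gives $F(\mathbf w)\le\min\{F(\mathbf y),F(\mathbf x_k)\}+X''$. Take $X=X'+X''$, and note that $1/n=s_k^2/n_0$. ∎

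## Appendix B. Proof of Theorem 1

We may assume that $F_*=0$. Put $B=N/(4Kn_0)$, so that the weights $4^k$ of all stages sum to at most $B$. Define
$$Y_k=\sum_{\text{stages at scale }k}X/s_k,\qquad Y=\sum_{k\ge0}4^kY_k .$$
Whether a stage is run, and at which scale, is determined by the earlier stages. Lemma 1 therefore gives
$$\mathbb EY\le CB/\sqrt{n_0}.\tag{4}$$

The next lemma holds on every sample path. We write $|\cdot|$ for Lebesgue measure.

**Lemma 3.** *Fix $k$ and put $s=s_k$. Let $a_1,a_2,\dots$ be the values of $F$ at the outputs of the successive flat stages at scale $k$. For every measurable $A\subset[-1,\infty)$,*
$$\#\{j:[a_j-s/2,\,a_j]\subset A\}\le\frac2s\,\big|A\cap(-\infty,\Delta]\big|+2(Y_k+Y_{k+1}).$$

*Proof.* Let $R_j$ be the sum of $X$ over the stages at scales $k$ and $k+1$ that come after the $(j-1)$-th of these flat stages, up to and including the $j$-th. We claim that
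$$a_1\le\Delta+R_1,\qquad a_j\le a_{j-1}-s/2+R_j\quad(j\ge2).\tag{5}$$

A checkpoint changes only in stages at its own scale, and each such stage raises its value by at most $X$. Since $\mathbf x_k$ starts at $\mathbf w_1$, this proves the first inequality.

For the second, follow the walk after the $(j-1)$-th flat stage.

- The next stage is at scale $k+1$, and its candidate has value $a_{j-1}$.
- The walk returns to scale $k$ at the first steep stage at scale $k+1$. By Lemma 1, the output of that stage has value at most $a_{j-1}-s_{k+1}$, plus the errors at scale $k+1$ in between.
- That output is the candidate of the next stage at scale $k$. From then on, the same bound holds for $F(\mathbf x_k)$ after adding the errors at scale $k$.

Since $s_{k+1}=s/2$, this proves (5).

The function $\phi(a)=|A\cap(-\infty,a]|$ is nonnegative, nondecreasing and 1-Lipschitz. By (5), we have $\phi(a_1)\le\phi(\Delta)+R_1$ and $\phi(a_j)\le\phi(a_{j-1}-s/2)+R_j$. Summing gives
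$$\sum_j\big[\phi(a_j)-\phi(a_j-s/2)\big]\le\phi(\Delta)+s(Y_k+Y_{k+1}).$$
Every term on the left is nonnegative, and each counted index contributes $s/2$. ∎

**The weight of unsuccessful flat stages.** Call a flat stage at scale $k$ *sound* if $X\le s_k$ and its output has value at most $\Delta+s_k$. Its output then lies in $\Omega$ and has gradient norm at most $2s_k$. If also $2s_k\le\epsilon$, the output is an $\epsilon$-solution.

At most $Y_k$ stages at scale $k$ have $X>s_k$. By Lemma 3 with $A=(\Delta,\infty)$, at most $2(Y_k+Y_{k+1})$ flat stages at scale $k$ have value above $\Delta+s_k$. So at most $3Y_k+2Y_{k+1}$ flat stages at scale $k$ are unsound.

Next let $Z_k=\{z\in[0,\Delta]:\Gamma_F(z)\le3s_k\}$. By (2), a sound stage of value $a$ satisfies
$$[a-s_k/2,\,a]\subset[-s_k/2,0]\cup Z_k\cup(\Delta,\infty).$$
By Lemma 3, there are at most $1+2|Z_k|/s_k+2(Y_k+Y_{k+1})$ sound stages at scale $k$.

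Let $W_{\rm bad}$ be the total weight of the flat stages whose output is not an $\epsilon$-solution. The two counts give
$$W_{\rm bad}\le6Y+\sum_{k:\,s_k>\epsilon/2}\Big(\frac1{s_k^2}+\frac{2|Z_k|}{s_k^3}\Big)\le6Y+C\,\mathcal I_F(\epsilon).\tag{6}$$
For the last step, note that $z\in Z_k$ and $s_k>\epsilon/2$ imply $s_k\ge(\epsilon+\Gamma_F(z))/5$. Sum the geometric series for each $z$ and integrate.

**The weight of all flat stages.** Call this weight $W$, and let $Q$ be the number of steep stages at scale 0. Since $F(\mathbf x_0)\ge0$ at all times, Lemma 1 gives $Q\le\Delta+Y_0$.

For $k\ge1$, each steep stage at scale $k$ reverses a distinct earlier move from $k-1$ to $k$. Hence the steep stages have total weight at most $Q+4W$. The stage that the algorithm finally cannot afford is either at scale 0 or one scale above some flat stage, so its weight is at most $1+4W$. Therefore
$$B\le Q+1+9W .$$

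If $Q+1\le B/2$, then $W\ge B/18$, and the final random choice fails with probability at most $18W_{\rm bad}/B$. By Markov's inequality, (4) and (6),
$$\mathbb P(\text{failure})\le\frac{2\,\mathbb E[Q+1]+18\,\mathbb EW_{\rm bad}}B\le C\Big(\frac1{\sqrt{n_0}}+\frac{\mathcal I_F(\epsilon)}B\Big).$$
This is the claimed bound. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Theorem 2(a).** We use the Kurdyka-Łojasiewicz inequality (Kurdyka, 1998; see Attouch et al., 2010, for this form). Let $F$ be analytic, or $C^1$ and definable, and fix $\bar{\mathbf w}$. Then there are $\eta>0$ and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'\big(F(\mathbf w)-F(\bar{\mathbf w})\big)\,\|\nabla F(\mathbf w)\|\ge1$$
for all $\mathbf w$ near $\bar{\mathbf w}$ with $0<F(\mathbf w)-F(\bar{\mathbf w})<\eta$.

Concavity gives $t\varphi'(t)\le\varphi(t)\le1$ for small $t$. Applying the inequality to $F$ and to $-F$, we obtain
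$$|F(\mathbf w)-F(\bar{\mathbf w})|\le\|\nabla F(\mathbf w)\|$$
on an open neighborhood of $\bar{\mathbf w}$.

Finitely many such neighborhoods, centered at critical points of $\Omega$, cover the compact set of these critical points. So there are finitely many critical values $F_*+z_1,\dots,F_*+z_m$. On the rest of $\Omega$, the gradient norm is at least some $\kappa>0$. The triangle inequality gives
$$\Gamma_F(z)\ge\min\Big\{\kappa,\ \min_j|z-z_j|\Big\}.$$
Hence the integral in (2) is at most $\Delta/\kappa^3+m/\epsilon^2$. ∎

**Theorem 2(b).** We use the following case of the quantitative Sard theorem of Yomdin (1983). Let $F\in C^p(\mathbb R^d)$ and fix a ball. For $0<s\le1$, the values of $F$ at points of the ball with $\|\nabla F\|\le s$ can be covered by $O(s^{-d/p})$ intervals of length $s$.

If $\Gamma_F(z)<s$, then $F_*+z$ is within $s$ of such a value. So $|\{z\in[0,\Delta]:\Gamma_F(z)<s\}|=O(s^{1-d/p})$. Splitting the integral according to the dyadic size of $\epsilon+\Gamma_F$ gives $O(\epsilon^{-2-d/p})$. ∎

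**Theorem 3(a).** Consider separately the points with $F-F_*\le z/2$ and the others. This gives $\Gamma_F(z)\ge\min\{z/2,\sqrt{\mu z}\}$. For $\delta\in(0,1]$, it follows that
$$\mathcal I_F(\delta)\le\frac1{\delta^2}+\int_0^\infty\frac{dz}{(\delta+z/2)^3}+\int_0^\infty\frac{dz}{(\delta+\sqrt{\mu z})^3}=\frac2{\delta^2}+\frac1{\mu\delta}.$$
With $\delta=\sqrt{\mu\epsilon}$, every $\delta$-solution lies in $\Omega$ and is $\epsilon$-optimal. Apply Theorem 1. ∎

**Theorem 3(b).** Convexity gives $F-F_*\le D\|\nabla F\|$ on $\Omega$. Hence $\Gamma_F(z)\ge z/D$ and $\mathcal I_F(\delta)\le(1+D/2)/\delta^2$. Apply Theorem 1 with $\delta=\epsilon/D$. ∎

## Appendix D. Proof of Lemma 2

### Step 1: The heights

Define
$$z_0=\Delta_F,\qquad s_k=S(z_{k-1})/4,\qquad z_k=z_{k-1}-s_k .$$
In this appendix, $s_k$ always denotes this sequence. Since $S$ is 1-Lipschitz, $s_{k+1}/s_k\in[3/4,5/4]$.

Let $T$ be the first index with $z_T\le-3\gamma$, and let $J$ be the last index with $z_J\ge2h$. From $S(z)\le\gamma+z_+$ we get $1\le J<T$, $z_J<3h$ and $z_{T+1}\ge-4\gamma$. Moreover $S\ge3s_k$ on $[z_k,z_{k-1}]$, so
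$$\sum_{k\le J}s_k^{-2}\ge\int_{3h}^{\Delta_F}S(z)^{-3}dz.\tag{7}$$

### Step 2: The walls and the floor

Work in $(\mathbb R^m)^T$, where $m$ will be large. Let $\theta_k$ be a unit vector in the $k$-th block, and write $a_k=\langle\theta_k,\mathbf x\rangle$. Set $a_0=1$, and $a_k=0$ for $k>T$. The hidden path joins the vertices $\mathbf y_j=\theta_1+\dots+\theta_j$ in order, starting from $\mathbf y_0=0$.

For $U$ uniform on $[1/2,3/2]$, let
$$q(a,b)=\mathbb E\min\{a_+^2,\,Ub_+^2\}.$$
This function vanishes outside the positive quadrant. Inside it,
$$q(a,b)=\begin{cases}a^2&\text{if }a^2\le b^2/2,\\ \tfrac32a^2-\tfrac{a^4}{2b^2}-\tfrac18b^2&\text{if }b^2/2\le a^2\le3b^2/2,\\ b^2&\text{if }a^2\ge3b^2/2.\end{cases}$$
The gradients agree on the boundaries and the Hessians are bounded, so $\nabla q$ is Lipschitz. The function $q$ is also nondecreasing in each argument, positively homogeneous of degree two, and at least $\frac12\min\{a_+,b_+\}^2$.

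Define
$$H(a_1,\dots,a_T)=\sum_{k=1}^T\big[(a_k-1)_+^2-(a_k)_+^2\big]+\sum_{k=2}^Tq(a_k,1-a_{k-1}).$$
For $\tau\ge0$, the *wall function* is
$$D_\tau(\mathbf x)=\|\mathbf x\|^2+H(a_1-\tau,\dots,a_T-\tau).$$
Each coordinate appears in boundedly many terms, so $\nabla D_\tau$ is Lipschitz with an absolute constant. If $\mathbf x_\perp$ is the component of $\mathbf x$ orthogonal to all $\theta_k$, then
$$D_0(\mathbf x)=\|\mathbf x_\perp\|^2+\sum_{k=1}^T\operatorname{dist}(a_k,[0,1])^2+\sum_{k=2}^Tq(a_k,1-a_{k-1})\ \ge\ (\|\mathbf x\|-\sqrt T)_+^2 .\tag{8}$$

Fix a smooth nondecreasing function $\omega$ that is 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. The *floor function* is
$$P(\mathbf x)=\Delta_F-\sum_{k=1}^Ts_k\big[a_k\,\omega(a_{k-1})+(1-a_k)\,\omega(a_{k+1})\big].$$
Put $r=1/(30\|\omega'\|_\infty)\le1/240$, and call $\mathcal T=\{D_0\le r^2\}$ the *tube*.

### Step 3: The slope inside the tube

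Fix $\mathbf x\in\mathcal T$. By (8), every $a_k$ lies in $[-r,1+r]$, and $\min\{a_k,1-a_{k-1}\}\le2r$. Let $j\in\{0,\dots,T\}$ be the largest index with $a_j>1/2$. Then $a_l\ge1-2r$ for $l<j$, and $a_l\le2r$ for $l>j+1$.

Put $a=a_{j+1}$ and $b=1-a_j$. Both lie in $[-r,1/2]$, and $\min\{a,b\}\le2r$. Substituting these bounds into the definitions shows that, in a neighborhood of $\mathbf x$,
$$D_0=\|\mathbf x-\mathbf y_j\|^2-a_+^2-b_+^2+q(a,b),\tag{9}$$
$$P=z_j+s_j\,b\,(1-\omega(a))-s_{j+1}\,a-s_{j+2}\,a_{j+2}\,\omega(a).\tag{10}$$
For $j=0$ we have $b\equiv0$, and the term with $s_j$ is absent.

The right side of (9) is positively homogeneous of degree two in $\mathbf x-\mathbf y_j$. It also shows that $\|\mathbf x-\mathbf y_j\|\le1$. Euler's identity therefore gives
$$\|\nabla D_0\|\ge2D_0.\tag{11}$$

Write $S_j=S(z_j)=4s_{j+1}$. Then $S_j/5\le s_j\le S_j/3$ and $s_{j+2}\le S_j/3$. If $\omega'(a)\neq0$, then $|b|\le2r$. The choice of $r$ thus gives
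$$\big|\omega'(a)\,(s_jb+s_{j+2}a_{j+2})\big|\le S_j/20 .$$
From (10) we obtain
$$|P-z_j|\le S_j/4,\qquad\|\nabla P\|\le S_j,\qquad\|\nabla^2P\|\le C,\qquad\langle\nabla P,\theta_{j+1}\rangle\le-S_j/5\ \text{ if }j<T.\tag{12}$$
In particular, $P\ge z_{j+1}\ge-4\gamma$.

Set $\bar z=\Delta_F+3$, $M=8(\bar z+4)/r^2$ and $V=P+MD_0$. By (11) and (12),
$$\|\nabla V\|\ge2MD_0-S_j.\tag{13}$$

We claim that $\|\nabla V\|\ge S_j/5$ whenever $V\ge-\gamma$. There are three cases.

- **Case 1: $j<T$, $b>0$ and $a<2b$.** Here $j\ge1$ and $a\le4r$, so $\omega(a)=0$. Along $\theta_j$, the derivative of $P$ is $-s_j\le-S_j/5$. The derivative of $D_0$ is $-\partial_bq\le0$.
- **Case 2: $j<T$, and $b\le0$ or $a\ge2b$.** Here $\partial_aq=0$. Along $\theta_{j+1}$, the derivative of $D_0$ is $2\min\{a,0\}\le0$. The derivative of $P$ is at most $-S_j/5$ by (12).
- **Case 3: $j=T$.** Here $S_j=\gamma$ and $P\le-2\gamma$, so $MD_0\ge\gamma$. Then (13) gives $\|\nabla V\|\ge\gamma$.

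This proves the claim. Since $S(V)\le\frac54S_j+MD_0$, the claim and (13) give
$$\|\nabla V\|\ge S(V)/10\qquad\text{on }\mathcal T\cap\{V\ge-\gamma\}.\tag{14}$$

### Step 4: The objective

Let $\chi(t)=1-\omega(t/r^2)$ and
$$G_\tau=\bar z+\chi(D_\tau)\,(P+MD_\tau-\bar z).$$
By the choice of $M$, we have $G_0\ge\bar z$ wherever $D_0\ge r^2/8$. Elsewhere $G_0=V$.

Since $\nabla H$ is Lipschitz and $\nabla H(0)=0$,
$$\|\nabla D_\tau-\nabla D_0\|\le C\tau\sqrt T,\qquad|D_\tau-D_0|\le C\tau\sqrt T\,(\|\mathbf x\|+\tau\sqrt T).$$
Using (8), we can therefore fix $\tau\in(0,1/8)$, independently of $m$ and of the $\theta_k$, with two properties:

- The set $\{D_\tau\le r^2/4\}$ lies in the interior of $\mathcal T$, and $|D_\tau|\le1$ on $\mathcal T$.
- The functions $G:=G_\tau$ and $G_0$ differ by at most $\gamma/100$ everywhere, both in value and in gradient.

Then $G\ge-5\gamma$, and (14) gives
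$$\|\nabla G\|\ge S(G)/20\qquad\text{wherever }0\le G\le\Delta_F+2.\tag{15}$$

On $\mathcal T$, the functions $P$ and $D_\tau$ have values, gradients and local gradient-Lipschitz constants bounded by $C$. Outside $\mathcal T$, the function $G$ is constant. So $G$ is $C$-Lipschitz and $C$-smooth.

Now define
$$\Phi=\begin{cases}0&\text{if }G\le0,\\ G^2/(2\gamma)&\text{if }0\le G\le\gamma,\\ G-\gamma/2&\text{if }G\ge\gamma.\end{cases}$$
Smoothness and $G\ge-5\gamma$ imply $\|\nabla G\|^2\le C\gamma$ wherever $G\le\gamma$. Hence $\Phi$ is also $C$-Lipschitz and $C$-smooth.

Since $G_0(\mathbf y_T)=z_T$ and $G_0(0)=\Delta_F$, we have $\min\Phi=0$ and $\Phi(0)\le\Delta_F$. By (15),
$$\|\nabla\Phi\|\ge S(\Phi)/30\ \text{ if }\gamma/2\le\Phi\le\Delta_F+1,\qquad\|\nabla\Phi\|\ge\sqrt{\gamma\Phi}/20\ \text{ if }\Phi\le\gamma/2.\tag{16}$$

### Step 5: The oracle

Let $A$ be a large constant. For $k\le J$, put $\pi_k=\min\{1,As_k^2\}$ and
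$$E_k(\mathbf x)=s_k\,\chi(D_\tau)\,a_k\,\omega(a_{k-1})\,(1-\omega(a_k)).$$
A sample consists of independent variables $\xi_k\sim\mathrm{Bernoulli}(\pi_k)$. It returns the value and gradient of
$$\Phi(\mathbf x;\xi)=\Phi(\mathbf x)+\sum_{k\le J}\Big(1-\frac{\xi_k}{\pi_k}\Big)E_k(\mathbf x).\tag{17}$$
This estimate is unbiased.

Each $E_k$ is supported in the tube. Its value, its gradient and its gradient-Lipschitz constant are at most $Cs_k$. Near a tube point with index $j$, only $E_{j+1}$ and $E_{j+2}$ can be nonzero. Consequently, the two maps
$$\mathbf x\mapsto\big(\sqrt{1/\pi_k-1}\;E_k(\mathbf x)\big)_{k\le J},\qquad\mathbf x\mapsto\big(\sqrt{1/\pi_k-1}\;\nabla E_k(\mathbf x)\big)_{k\le J}$$
are bounded by $C/\sqrt A$. They are locally, and hence globally, Lipschitz with the same constant. By independence, the noise in both values and gradients has standard deviation and mean-squared Lipschitz constant at most $C/\sqrt A$.

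Choose $A$ so that this number is at most $\sigma_f$. Let $f_1,\dots,f_{K-1}$ be noiseless multiplication by $\lambda$, let $f_K(\mathbf x;\xi)=\Phi(\lambda\mathbf x;\xi)$, and start at $\mathbf w_1=0$. For a small enough constant $\lambda\in(0,1]$, Assumptions 1–4 hold. The objective is $F(\mathbf w)=\Phi(\lambda^K\mathbf w)$, so (16) proves (i).

### Step 6: The path is revealed slowly

Rescaling gives no information, so we may treat the queries and the output as arguments of $\Phi$. For $j<J$, call a point *$j$-blind* if $|a_l|<\tau$ for all $l>j$. These points form an open set, on which two facts hold.

*The value is high.* Outside the tube, $G=\bar z$. A $j$-blind point inside the tube has index at most $j$, so $P\ge z_{j+1}\ge2h$. In both cases $G\ge2h-\gamma/100$. Hence
$$\Phi=G-\gamma/2>h.\tag{18}$$

*Only one hidden term remains.* The shift by $\tau$ makes $D_\tau$ independent of $\theta_{j+1},\dots,\theta_T$ on this set. So $G$ depends on these vectors only through the term
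$$-s_{j+1}\,\chi(D_\tau)\,a_{j+1}\,\omega(a_j)=-E_{j+1}.$$
The functions $E_l$ with $l\le j$ involve only $\theta_1,\dots,\theta_j$, and those with $l>j+1$ vanish. If $\xi_{j+1}=0$, the hidden term cancels in (17).

Let $\Phi_j(\mathbf x;\xi)$ be the expression $G-\gamma/2+\sum_k(1-\xi_k/\pi_k)E_k$, with $\theta_l$ replaced by zero for all $l>j$. The two facts show that
$$\Phi(\cdot\,;\xi)=\Phi_{j+\xi_{j+1}}(\cdot\,;\xi)\qquad\text{on the }j\text{-blind set}.\tag{19}$$
The gradients also agree, since the set is open.

Now draw the $\theta_k$ independently and uniformly from their spheres. Consider a simulated run with a counter $j$ that starts at 0.

- At every call, whatever its level, draw $\xi$ and replace $j$ by $j+\xi_{j+1}$. Stop if $j$ reaches $J$.
- Answer queries to the last level by $\Phi_j(\cdot\,;\xi)$ inside the ball of radius $\sqrt T+1$.
- Outside this ball, give the true answer, which is the constant $\bar z-\gamma/2>h$. Answer the other levels exactly.

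Condition on the algorithm's seed and on all the $\xi$'s. The counter is then deterministic. A query or output made while the counter is $j$ depends only on $\theta_1,\dots,\theta_j$. For such a point in the ball and for $l>j$, Chebyshev's inequality gives
$$\mathbb P(|a_l|\ge\tau)\le\frac{(\sqrt T+1)^2}{m\tau^2}.$$
With budget $N$, there are at most $T(2N+1)$ such events. Choose $m$ so that their union has probability at most $1/20$. Outside this union, (19) and induction show that the simulated and real runs agree until the counter reaches $J$.

The counter reaches $J$ after $\sum_{k\le J}W_k$ calls, where $W_k$ is geometric with parameter $\pi_k$. Each event $W_k\le1/(10\pi_k)$ has probability at most $1/10$. By Markov's inequality, with probability at least $4/5$, the indices for which this event occurs carry less than half of $\sum_k1/\pi_k$. In that case,
$$\sum_{k\le J}W_k>\frac1{20}\sum_{k\le J}\frac1{\pi_k}\ge\frac1{20A}\int_{3h}^{\Delta_F}S(z)^{-3}dz,$$
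where the last step uses (7).

Take $c_0\le1/(20A)$. With probability at least $3/4$, the real output is then either outside the ball or $j$-blind for some $j<J$. Its value exceeds $h$ in both cases, by (18). Averaging over the $\theta_k$ gives a fixed instance that satisfies (ii). ∎

## Appendix E. Proofs of Theorems 4 and 5

**Theorem 4.** Extend $\Gamma$ to $\mathbb R$ by its endpoint values. Apply Lemma 2 with $\gamma=h=2\epsilon/c_0$ and $S=\gamma+\Gamma$.

For $0\le z\le\gamma/2$ we have $\sqrt{\gamma z}\ge z\ge\Gamma(z)$. So part (i) gives $\|\nabla F\|\ge c_0\Gamma(F)$ throughout $\Omega$. Since $\Gamma$ is 1-Lipschitz and $c_0\le1$, it follows that $\Gamma_F\ge c_0\Gamma$.

A point of $\Omega$ with $F>h$ has gradient norm at least $c_0\gamma=2\epsilon$. Hence no point with $F>h$ is an $\epsilon$-solution.

It remains to compare the integrals. Since $\gamma\le S(z)\le\gamma+z$ for $z\ge0$,
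$$\int_{3\gamma}^{4\gamma}S^{-3}\ge\frac1{125\gamma^2},\qquad\int_0^{3\gamma}S^{-3}\le\frac3{\gamma^2}.$$
Thus $\int_{3\gamma}^{\Delta_F}S^{-3}$ is at least a constant multiple of $\epsilon^{-2}+\int_0^{\Delta_F}(\epsilon+\Gamma)^{-3}$. Part (ii) completes the proof. ∎

**Theorem 5.** We distinguish two cases.

*Case 1: $\epsilon\ge\mu/12$.* Here the second term of the bound dominates, up to a constant. Put
$$\nu=2\mu/c_0^2,\qquad h=\max\{\epsilon,\nu\},\qquad\gamma=\sqrt{\nu h},\qquad S(z)=\sqrt{\nu\max\{z,h\}}.$$
Then $\nu\le\gamma\le h$ and $S$ is 1-Lipschitz, so Lemma 2 applies. Part (i) gives $\|\nabla F\|^2\ge c_0^2\nu F=2\mu F$ on $\Omega$. Part (ii) gives the lower bound
$$c_0\int_{3h}^{4h}(\nu z)^{-3/2}dz\ge c\,\mu^{-3/2}\epsilon^{-1/2}.$$

*Case 2: $\epsilon<\mu/12$.* Here the first term dominates, and a standard two-point argument suffices. Use the embedding of Step 5 with a small constant $\lambda$. Put $\nu=\mu\lambda^{-2K}$ and $\beta=\sqrt{12\nu\epsilon}\le\nu$.

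Let $\psi(x)=\nu x^2$ for $|x|\le2/\sqrt\nu$, continued by its tangent lines. Let $\sigma=\min\{1,\sigma_f\}$. The samples are $\psi(x)+\xi\sin x$, where $\xi\in\{-\sigma,\sigma\}$ has mean $\beta$ or $-\beta$. Call the two expected functions $\Phi_+$ and $\Phi_-$.

The sublevel sets $\{\Phi_\pm\le1\}$ lie in the quadratic region of $\psi$, where $\nu\le\Phi_\pm''\le3\nu$. Since $\Phi_\pm(0)=0$ and $|\Phi_\pm'(0)|=\beta$, both minima lie in $[-6\epsilon,-2\epsilon]$. For small $\mu$, the embedded instances therefore satisfy Assumptions 1–4 and are $\mu$-PL on $\Omega$.

We have $\Phi_++\Phi_-=2\psi\ge0$, so no point is $\epsilon$-optimal for both instances. The Kullback-Leibler divergence between the laws of $N$ samples is at most $CN\beta^2$. If $N\le c/(\mu\epsilon)$, Pinsker's inequality bounds their total variation distance by $1/5$. The two success probabilities then sum to at most $6/5$, so one of them is at most $3/5$. ∎
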